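\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{exmp}{Example}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\bd}{\mathbf{d}}
\allowdisplaybreaks
\begin{document}

\title{Secretive Coded Caching from PDAs with Less Memory, and the Exact Linear Tradeoff for Two Files}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In secretive coded caching, each of $K$ users must recover one of $N$ files and learn nothing about the others. Meel and Rajan showed that a $(K,F,Z,S)$ Placement Delivery Array (PDA) gives such a scheme with memory $1+NZ/(F-Z)$ and rate $S/(F-Z)$. By extending a construction of Fang, Liu and Kang to all PDAs, we first replace $N$ by $N-1$ at the same rate and subpacketization. We then give a new scheme that improves the best known memory-rate tradeoff for $N\in\{2,3\}$ and every $K\geq4$. For two files, its corner points are $\big(\frac{K-1}{K-b},\frac{K-1}{b}\big)$, $1\leq b\leq K-1$. A matching converse shows that this is the exact two-file tradeoff of linear schemes for every $K$, and of arbitrary schemes for $K=4$. For general $N$, we prove the converse for schemes in which each user reads a fixed, file-sized linear function of the broadcast, as in the PDA schemes.
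\end{abstract}

\section{Introduction}
Coded caching \cite{MN} uses storage at the users to reduce the load on a shared link. A server holds $N$ files of equal size, and each of $K$ users has a cache of size $M$ files. The caches are filled in a \emph{placement phase}, before the demands are known. In the \emph{delivery phase}, every user asks for one file and the server answers with a common broadcast. The worst-case length of this broadcast, measured in files, is the \emph{rate} $R$. A scheme is \emph{secretive} if the cache and the broadcast together tell a user nothing about the files it did not ask for. This requirement is different from \emph{secure delivery} \cite{STC}, which protects the files from an eavesdropper on the link.

Ravindrakumar et al. \cite{RPKP} introduced the secretive problem and achieved the pairs $(M,R)=\big(1+\frac{Nt}{K-t},\frac{K}{t+1}\big)$ by secret sharing. The best results known to us are due to Fang, Liu and Kang. In \cite{FLK1}, they showed that the least memory at rate one is $(N-1)(K-1)$, and that the least rate at $M=1$ is $K-1$ for $N=2$ and $K$ for $N\geq3$. For two files, they also found the optimal rate for $1\leq M\leq\frac{K}{K-1}$. In \cite{FLK2}, they shared $N-1$ file differences in place of $N$ files and obtained
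\begin{align}\label{eq:flk}
(M,R)=\Big(1+\frac{(N-1)t}{K-t},\frac{K}{t+1}\Big),\quad 0\leq t\leq K-1,
\end{align}
while keeping the demands private as well. In \cite{FLK3}, they determined the whole tradeoff for $K=3$, where an additional corner $(\frac32,2)$ appears for $N=3$. These works do not determine the whole tradeoff in any case with $K\geq4$, even for linear schemes.

\subsection{The Meel--Rajan Scheme}
The number of sub-files into which a scheme splits a file is its \emph{subpacketization level}. Placement Delivery Arrays (PDAs) \cite{YCTC} were designed to keep this number small. Meel and Rajan \cite[Theorem 1]{MR} proved that every $(K,F,Z,S)$ PDA gives a secretive scheme with
\begin{align}\label{eq:mr}
M=1+\frac{NZ}{F-Z},\qquad R=\frac{S}{F-Z},
\end{align}
and subpacketization level $F-Z$. Each file is encoded into $F$ shares, of which a user stores $Z$. Each of the $S$ transmissions is masked by its own key, so delivery is also secure.

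We ask how far \eqref{eq:mr} can be improved, both within the PDA framework and outside it.

\subsection{Contributions}
\begin{itemize}
\item For every PDA, the memory in \eqref{eq:mr} can be lowered by $\frac{Z}{F-Z}$ (Theorem \ref{thm:pda}). This is a direct extension of the difference sharing of \cite{FLK2}, which treats the Maddah-Ali--Niesen (MN) PDA.
\item We give a new family of schemes (Theorem \ref{thm:new}). For two files, it serves $K$ users with the memory, rate and subpacketization that \eqref{eq:flk} needs for $K-1$ users. For every $K\geq4$, it gives $K-3$ points below the best known tradeoff when $N=2$, and one such point when $N=3$. It gives no improvement for $N\geq4$.
\item We prove a converse (Theorem \ref{thm:conv}) that matches the new family for $N=2$ among all linear schemes, at every $K$ and $M$. It matches among arbitrary schemes on the first and last segments of the curve. For $K=4$ these segments form the whole curve.
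\item For every $N$, the converse holds for possibly nonlinear schemes with \emph{fixed decoders} (Definition \ref{def:class}). In this class, the memory of Theorem \ref{thm:pda} is optimal for the MN PDAs with $1\leq t\leq K-2$.
\end{itemize}

The new scheme generalizes an idea used in \cite{FLK1} at $M=1$, where one user caches a combination of the files and of the other users' keys. Its tool is exterior algebra, whose use on set systems is familiar from Lov\'asz's two-families theorem \cite{Lov}. The converse uses intersections of subspaces, as is usual for linear rank inequalities \cite{HRSV}, and averaging over symmetries \cite{Tian}.

Sections \ref{sec:pre} and \ref{sec:model} contain the preliminaries and the model. The results are stated in Section \ref{sec:main} and proved in Sections \ref{sec:scheme} and \ref{sec:conv}. Section \ref{sec:comp} compares them with earlier work, and Section \ref{sec:end} concludes.

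\section{Background and Preliminaries}\label{sec:pre}
We write $[K]=\{1,\ldots,K\}$. In all our constructions, $q$ is a power of two, so addition and subtraction in $\Fq$ coincide.

\subsection{Placement Delivery Array}
\begin{defn}[PDA \cite{YCTC}]
Let $0\leq Z<F$. A $(K,F,Z,S)$ PDA is an $F\times K$ array $(p_{j,k})$ with entries in $[S]\cup\{*\}$ that has three properties. Every column has $Z$ stars. Every $s\in[S]$ occurs. If two different cells $(j,k)$ and $(j',k')$ hold the same integer, then $j\neq j'$, $k\neq k'$ and $p_{j,k'}=p_{j',k}=*$.
\end{defn}

The MN PDA with parameter $t\in\{0,\ldots,K-1\}$ has one row for each $t$-subset $\mathcal{T}$ of $[K]$. Its entry in column $k$ is a star if $k\in\mathcal{T}$, and a label for $\mathcal{T}\cup\{k\}$ otherwise. It has $F-Z=\binom{K-1}{t}$, $\frac{Z}{F-Z}=\frac{t}{K-t}$ and $\frac{S}{F-Z}=\frac{K}{t+1}$.

\subsection{Cauchy matrix}
If $q\geq2F$, choose $2F$ distinct elements $\beta_i,\gamma_j\in\Fq$, $i,j\in[F]$. The Cauchy matrix $\mathbf{G}=\big(1/(\beta_i-\gamma_j)\big)$ has the standard property that all its square submatrices are invertible.

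\subsection{Square-free polynomials}
Let $\cA=\Fq[x_1,\ldots,x_K]/(x_1^2,\ldots,x_K^2)$, the exterior algebra in characteristic two. Its homogeneous part $\cA_b$ of degree $b$ has one basis monomial for each $b$-subset of $[K]$. The partial derivatives $\partial_k=\partial/\partial x_k$ are well defined on $\cA$, commute, and obey the product rule. For $c\in\Fq^K$, put $\partial_c=\sum_kc_k\partial_k$, so that $\partial_c^2=0$. Let
\[
g=x_1+\cdots+x_K.
\]
Then $g^2=0$, and the product rule gives
\begin{align}\label{eq:hom}
y=\partial_k(gy)+g\,\partial_ky\qquad(y\in\cA,\ k\in[K]).
\end{align}
Every linear form has square zero, so any basis of $\cA_1$ can serve as the set of variables. In particular, $\dim g\cA_b=\binom{K-1}{b}$. The kernel of multiplication by $g$ on $\cA_b$ and the space $\partial_k\cA_b$ both have dimension $\binom{K-1}{b-1}$.

\begin{lem}\label{lem:dim}
Let $c$ have nonzero entries with sum zero, and let $\cB=\ker\partial_c$ and $\cB_b=\cB\cap\cA_b$. Then $\cB$ is a subalgebra that contains $g$ and is preserved by each $\partial_k$. The spaces $\cB_b$, $g\cB_b$ and $\partial_k\cB_b$ have dimensions $\binom{K-1}{b}$, $\binom{K-2}{b}$ and $\binom{K-2}{b-1}$, respectively.
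\end{lem}
\begin{IEEEproof}
The first claim follows from the product rule, $\partial_cg=0$ and $\partial_c\partial_k=\partial_k\partial_c$. On $\cA_1$, the functionals $\partial_c$ and $\partial_k$ are independent. Take as variables $g$, a form $u$ with $\partial_cu=1$ and $\partial_ku=0$, and a basis of the common kernel. Then $\partial_k=\partial/\partial g$, and $\cB$ is spanned by the monomials without $u$. Counting monomials gives the dimensions.
\end{IEEEproof}

\section{System Model}\label{sec:model}
Let $N,K\geq2$. The files $W^1,\ldots,W^N$ are independent and uniform over a finite alphabet, each with entropy $B$ bits. The server also has private randomness, independent of the files. The cache $Z_k$ of user $k$, and the broadcast $X_\bd$ for each demand $\bd\in[N]^K$, are functions of the files and this randomness. They have at most $MB$ and $RB$ bits, respectively. The demand is public. A secretive scheme satisfies, for all $k$ and $\bd$,
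\begin{align}
H(W^{d_k}\mid Z_k,X_\bd)&=0,\label{eq:corr}\\
I(W^{[N]\setminus d_k};Z_k,X_\bd)&=0.\label{eq:sec}
\end{align}
It has \emph{secure delivery} if also $I(W^{[N]};X_\bd)=0$ for all $\bd$. As in \cite{RPKP,MR}, this is not part of the secretive requirement. The optimal rate of a class of schemes at memory $M$ is the infimum of their rates.

By \eqref{eq:sec}, each file is independent of each cache, and $W^n$ is independent of $X_\bd$ unless all users ask for $W^n$. With \eqref{eq:corr}, this gives $M\geq1$ and $R\geq1$.

\begin{defn}\label{def:class}
Let the files be vectors of $L$ symbols over a finite field.
\begin{itemize}
\item A scheme is \emph{linear} if the randomness is a uniform vector over this field, and every $Z_k$ and $X_\bd$ is a linear function of the files and the randomness. The coefficients of $X_\bd$ may depend on $\bd$ in any way.
\item A scheme has \emph{fixed decoders} if $X_\bd$ is a vector of $RL$ symbols and, for each $k$, there is an $L\times RL$ matrix $D_k$, the same for all $\bd$, with $H(W^{d_k}\mid Z_k,D_kX_\bd)=0$. Placement, delivery and the rest of the decoding may be nonlinear.
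\end{itemize}
\end{defn}
The schemes of \cite{MR} and of Theorem \ref{thm:pda} have fixed decoders, because user $k$ reads only the $F-Z$ transmissions named in column $k$.

\section{Main Results}\label{sec:main}
\begin{thm}\label{thm:pda}
Every $(K,F,Z,S)$ PDA gives a linear secretive scheme with secure delivery, subpacketization level $F-Z$, and
\begin{align*}
M=1+\frac{(N-1)Z}{F-Z},\qquad R=\frac{S}{F-Z}.
\end{align*}
\end{thm}

\begin{thm}\label{thm:new}
For every $b\in[K-1]$ and every power of two $q\geq N^K$, there is a linear secretive scheme over $\Fq$ with
\begin{align}\label{eq:new}
M=\frac{K-1+(N-2)b}{K-b},\qquad R=\frac{K-1}{b}.
\end{align}
Its subpacketization level is $\binom{K-2}{b-1}$ for $N=2$, and $(K-1)\binom{K-2}{b-1}$ for $N\geq3$.
\end{thm}

\begin{thm}\label{thm:conv}
Let $a,b$ be positive integers with $a+b=K-1$. A secretive scheme satisfies
\begin{align}\label{eq:conv}
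a(a+1)\frac{M-1}{N-1}+b(b+1)(R-1)\geq2ab
\end{align}
in each of the following cases:
\begin{enumerate}
\item[(i)] $N=2$ and the scheme is linear;
\item[(ii)] $N=2$ and $\min\{a,b\}=1$;
\item[(iii)] the scheme has fixed decoders.
\end{enumerate}
If the scheme has secure delivery, the same statement also holds with $a+b=K$.
\end{thm}
\begin{IEEEproof}
Theorem \ref{thm:pda} is proved in Section \ref{sec:A}, Theorem \ref{thm:new} in Sections \ref{sec:B} and \ref{sec:C}, and Theorem \ref{thm:conv} in Section \ref{sec:conv}.
\end{IEEEproof}

For $b=1$ and $a=K-2$, case (ii) is the bound of \cite[Theorem 4]{FLK1}. Bounds at large memory related to $a=1$ appear in \cite{FLK2} under demand privacy and in \cite{FLK3} for $K=3$.

\begin{cor}\label{cor:two}
For $N=2$, the optimal rate of linear secretive schemes is the piecewise linear curve through
\begin{align}\label{eq:pts}
\Big(\frac{K-1}{K-b},\frac{K-1}{b}\Big),\qquad b\in[K-1],
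\end{align}
continued by $R=1$ for $M\geq K-1$. For $K\geq3$, this curve is optimal among all secretive schemes when $1\leq M\leq\frac{K-1}{K-2}$ or $M\geq\frac{K-1}{2}$. In particular, for $K=4$ the optimal rate over all secretive schemes is
\[
\max\{6-3M,\ 2-M/3,\ 1\},\qquad M\geq1.
\]
\end{cor}
\begin{IEEEproof}
Theorem \ref{thm:new} and memory sharing achieve the curve. With $a=K-1-b$, the points \eqref{eq:pts} with indices $b$ and $b+1$ both give equality in \eqref{eq:conv}. So Theorem \ref{thm:conv}(i) matches every segment, and Theorem \ref{thm:conv}(ii) matches the first and the last.
\end{IEEEproof}

\begin{cor}\label{cor:mn}
Consider secretive schemes with fixed decoders for any $N$, or linear secretive schemes for $N=2$. For $1\leq t\leq K-2$, the least memory at rate $\frac{K}{t+1}$ is $1+\frac{(N-1)t}{K-t}$. If secure delivery is also required, the optimal rate is the piecewise linear curve through the points \eqref{eq:flk}, continued by $R=1$.
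\end{cor}
\begin{IEEEproof}
Theorem \ref{thm:pda} with the MN PDAs achieves \eqref{eq:flk}, and memory sharing over a common field stays within both classes. Point $t$ gives equality in \eqref{eq:conv} for $(a,b)=(K-1-t,t)$. Points $t-1$ and $t$ both give equality for $(a,b)=(K-t,t)$.
\end{IEEEproof}
Thus, for two files and linear schemes, requiring secure delivery has exactly the same cost as adding one user.

\section{Proposed Schemes}\label{sec:scheme}
The following count gives all our secrecy proofs.
\begin{lem}\label{lem:sec}
Let each file have $L$ symbols, and let the randomness consist of $\rho$ independent uniform symbols of $\Fq$. Suppose that $O=(Z_k,X_\bd)$ has at most $\rho+L$ symbols and determines $W^{d_k}$, and that $O$ and the files together determine the randomness. Then \eqref{eq:sec} holds for $k$ and $\bd$.
\end{lem}
\begin{IEEEproof}
In $q$-ary units, $I(W^{[N]};O)=H(O)-\rho\leq L$. The files are independent and $O$ determines $W^{d_k}$, so $I(W^{[N]};O)=L+I(W^{[N]\setminus d_k};O)$.
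\end{IEEEproof}

\subsection{Scheme from an arbitrary PDA}\label{sec:A}
\subsubsection{File Encoding}
Let $L=F-Z$, $q\geq2F$ and $W^n\in\Fq^L$. For $n\geq2$, draw independent uniform vectors $V^n\in\Fq^Z$ and form the $F$ shares
\[
y^n=\mathbf{G}\begin{bmatrix}W^n+W^1\\V^n\end{bmatrix}.
\]
Put $y^1=0$. Let $f_j\in\Fq^L$ consist of the first $L$ entries of column $j$ of $\mathbf{G}^{-1}$. Then $\sum_jf_jy^n_j=W^n+W^1$ for every $n$.

\subsubsection{Placement Phase}
Draw independent uniform keys $T_1,\ldots,T_S\in\Fq$. User $k$ stores $y^n_j$ for all $n\geq2$ and all $j$ with $p_{j,k}=*$. It also stores the $L$ symbols
\[
\widetilde W_k=W^1+\sum_{j:\,p_{j,k}\neq*}f_jT_{p_{j,k}}.
\]

\subsubsection{Delivery Phase}
For each $s\in[S]$, the server sends $T_s+\sum_{(j,k):\,p_{j,k}=s}y^{d_k}_j$.

\subsubsection{Rate calculation}
A cache has $(N-1)Z+L$ symbols and the broadcast has $S$. Dividing by $L$ gives the pair in Theorem \ref{thm:pda}.

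\subsubsection{Proof of correctness}
If $p_{j,k}=s$, every other share in transmission $s$ comes from a row with a star in column $k$. User $k$ removes those shares and obtains $y^{d_k}_j+T_s$. Together with its cached shares, this lets it compute
\[
\sum_{j\in[F]}f_jy^{d_k}_j+\sum_{j:\,p_{j,k}\neq*}f_jT_{p_{j,k}}=W^{d_k}+\widetilde W_k,
\]
and hence $W^{d_k}$.

\subsubsection{Proof of secrecy}
Here $\rho=(N-1)Z+S$, and a user sees $\rho+L$ symbols. Given the files, its $Z$ shares of $y^n$ determine $V^n$, by the Cauchy property. The broadcast then determines the keys, so Lemma \ref{lem:sec} applies. The keys also make the broadcast uniform for every value of the files, so delivery is secure.

\subsection{Scheme for two files}\label{sec:B}
We choose the coefficients for general $N$, since they are needed again in Section \ref{sec:C}. Let $q\geq N^K$, and fix distinct $\alpha_1=0,\alpha_2=1,\alpha_3,\ldots,\alpha_N$ in $\Fq$. Call $c\in\Fq^K$ \emph{admissible} if $\sum_kc_k=0$ and
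\begin{align}\label{eq:adm}
\sum_kc_k\alpha_{d_k}\neq0\quad\text{for every nonconstant }\bd.
\end{align}
Each of the $N^K-N$ conditions in \eqref{eq:adm} excludes a proper subspace of the sum-zero hyperplane. A vector space over $\Fq$ is not a union of $q$ or fewer proper subspaces. Choosing vectors one at a time, we therefore find a basis of this hyperplane that consists of admissible vectors. The demand in which user $k$ asks for $W^2$ and all others for $W^1$ shows that an admissible vector has $c_k\neq0$.

Now let $N=2$. Fix an admissible $c$, and let $\cB$ be as in Lemma \ref{lem:dim}.

\subsubsection{File Encoding}
Identify each file with an element of $g\cB_{b-1}$, a space of dimension $L=\binom{K-2}{b-1}$. Draw $y\in\cB_{b-1}$ uniformly subject to
\[
gy=W^1+W^2.
\]
To do so, add a uniform element of the kernel to a fixed linear solution. This takes $\binom{K-1}{b-1}-L=\binom{K-2}{b-2}$ random symbols.

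\subsubsection{Placement Phase}
Draw an independent uniform key $T\in\cB_b$. The caches are
\begin{align}\label{eq:place}
Z_k=(\partial_ky,\ \partial_kT)\ \ (k<K),\qquad Z_K=y+\partial_KT.
\end{align}

\subsubsection{Delivery Phase}
If all users ask for the same file, the server sends it uncoded. Otherwise, put
\[
\theta=\frac{1}{c_K}\sum_kc_k\alpha_{d_k},\qquad h=\theta x_K+\sum_k\alpha_{d_k}x_k.
\]
Then $\theta\neq0$ and $\partial_ch=0$. The server sends
\begin{align}\label{eq:tx}
X_\bd=\theta T+W^1+hy\in\cB_b.
\end{align}

\subsubsection{Rate calculation}
By Lemma \ref{lem:dim}, a user $k<K$ stores $\binom{K-2}{b-2}+\binom{K-2}{b-1}=\binom{K-1}{b-1}$ symbols. User $K$ stores an element of $\cB_{b-1}$, which has the same size. The broadcast has at most $\binom{K-1}{b}$ symbols. Dividing by $L$ gives \eqref{eq:pts}.

\subsubsection{Proof of correctness}
Differentiating \eqref{eq:tx} gives
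\begin{align*}
\partial_kX_\bd={}&\partial_kW^1+\alpha_{d_k}y+h\,\partial_ky\\
&+\begin{cases}\theta\,\partial_kT,&k<K,\\ \theta Z_K,&k=K.\end{cases}
\end{align*}
Every user knows the last two terms. For user $K$, this is because $\partial_Ky=\partial_KZ_K$. Since $gW^1=0$, identity \eqref{eq:hom} gives $g\,\partial_kW^1=W^1$. So, by adding a function of its cache to $g\,\partial_kX_\bd$, user $k$ obtains
\begin{align}\label{eq:out}
W^1+\alpha_{d_k}(W^1+W^2).
\end{align}
This calculation is valid for every nonconstant $\bd\in[N]^K$. For $N=2$, the result \eqref{eq:out} is $W^{d_k}$.

\subsubsection{Proof of secrecy}
Let $\bd$ be nonconstant. Here $\rho=\binom{K-2}{b-2}+\binom{K-1}{b}$, and each user sees $\rho+L$ symbols. The files give $gy$ and the cache gives $\partial_ky$, so together they determine $y$ by \eqref{eq:hom}. Since $\theta\neq0$, the broadcast then determines $T$. Lemma \ref{lem:sec} applies.

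If all users ask for $W^n$, then user $k$ sees $(Z_k,W^n)$. This is a function of what it sees under a nonconstant demand with $d_k=n$, so \eqref{eq:sec} holds in this case too.

\begin{exmp}
Let $N=2$, $K=4$ and $b=2$, and scale $c$ so that $c_4=1$. Use the variables $x_i+c_ix_4$, $i\in[3]$, for $\cB$. A file is a triple $(W^n_{12},W^n_{13},W^n_{23})$ with sum zero, so $L=2$. The shares satisfy $y_i+y_j=W^1_{ij}+W^2_{ij}$. For $\{i,j,l\}=[3]$, user $i$ stores $(y_i,T_{ij},T_{il})$, and the server sends
\[
X_{ij}=\theta T_{ij}+W^1_{ij}+\alpha_{d_i}y_j+\alpha_{d_j}y_i.
\]
This is the pattern of the three-user MN PDA with $t=1$. The fourth user stores
\[
z_i=y_i+c_jT_{ij}+c_lT_{il},\qquad i\in[3].
\]
For instance, $\bd=(1,1,1,2)$ gives $\theta=1$ and $X_{ij}=T_{ij}+W^1_{ij}$. User 4 computes
\[
e_i=z_i+c_jX_{ij}+c_lX_{il}=y_i+c_jW^1_{ij}+c_lW^1_{il}.
\]
Since $c_1+c_2+c_3=1$, it obtains $e_i+e_j=y_i+y_j+W^1_{ij}=W^2_{ij}$. The scheme has $M=R=\frac32$.
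\end{exmp}

\subsection{Extension to $N\geq3$ files}\label{sec:C}
We run $K-1$ copies of the preceding scheme, and add a term that corrects \eqref{eq:out} to the requested file. Operations on tuples are entrywise.

\subsubsection{File Encoding}
A file is now a $b$-tuple of elements of $g\cA_b$, so
\[
L=b\binom{K-1}{b}=(K-1)\binom{K-2}{b-1}.
\]
Let $c^{(1)},\ldots,c^{(K-1)}$ be linearly independent admissible vectors. Let $v_1,\ldots,v_{K-1}\in\Fq^b$ be Vandermonde vectors, any $b$ of which are independent. For a $b$-tuple $w$ of elements of $\cA$, put
\[
\pi_i(w)=\partial_{c^{(i)}}\sum_{m=1}^bv_{i,m}w_m.
\]
The map $\pi_i$ commutes with each $\partial_k$ and with multiplication by $g$, and its image lies in $\ker\partial_{c^{(i)}}$. Hence $\pi_i(W^n)$ lies in the file space of Section \ref{sec:B} for $c=c^{(i)}$.

These $K-1$ projections determine the file. To see this, take variables $g,u_1,\ldots,u_{K-1}$ such that $\partial_{c^{(i)}}=\partial/\partial u_i$. Write the file as $g\sum_{\mathcal{T}}w_{\mathcal{T}}\prod_{j\in\mathcal{T}}u_j$, where $\mathcal{T}$ runs over the $b$-subsets of $[K-1]$ and $w_{\mathcal{T}}\in\Fq^b$. Its image under $\pi_i$ reveals the inner product $\langle v_i,w_{\mathcal{T}}\rangle$ whenever $i\in\mathcal{T}$. The $b$ values with $i\in\mathcal{T}$ determine $w_{\mathcal{T}}$.

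Define the residuals
\[
E^n=W^n+W^1+\alpha_n(W^1+W^2),
\]
so that $E^1=E^2=0$. Put $y^1=y^2=0$. For $n\geq3$, draw a $b$-tuple $y^n$ of elements of $\cA_b$ uniformly subject to $gy^n=E^n$, using fresh randomness.

\subsubsection{Placement Phase}
For each $i\in[K-1]$, carry out the encoding of Section \ref{sec:B} and the placement \eqref{eq:place}, with $c^{(i)}$, the two files $\pi_i(W^1),\pi_i(W^2)$, and fresh randomness. User $k$ also stores $\partial_ky^n$ for all $n\geq3$.

\subsubsection{Delivery Phase}
A constant demand is served uncoded. Otherwise, let $Q=\sum_jx_jy^{d_j}$. In copy $i$, the server adds $\pi_i(Q)$ to the broadcast \eqref{eq:tx}. This term lies in the space $\cB_b$ of that copy, so the length is unchanged.

\subsubsection{Rate calculation}
A cache has $\big(K-1+(N-2)b\big)\binom{K-1}{b-1}$ symbols, and the broadcast has at most $(K-1)\binom{K-1}{b}$. Dividing by $L$ gives \eqref{eq:new}.

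\subsubsection{Proof of correctness}
The added term changes the output of user $k$ in copy $i$ by
\[
g\,\partial_k\pi_i(Q)=\pi_i(E^{d_k})+\pi_i\Big(g\sum_jx_j\,\partial_ky^{d_j}\Big).
\]
The user removes the last term with its cache. By \eqref{eq:out} and the definition of $E^n$, it is left with $\pi_i(W^{d_k})$. These projections determine $W^{d_k}$.

\subsubsection{Proof of secrecy}
Each $y^n$ with $n\geq3$ adds $b\binom{K-1}{b-1}$ symbols both to the randomness and to each cache. So a user again sees $\rho+L$ symbols under a nonconstant demand. Given the files, $\partial_ky^n$ determines $y^n$ by \eqref{eq:hom}. Then $Q$ is known, and the randomness of every copy is determined as in Section \ref{sec:B}. Lemma \ref{lem:sec} applies. The argument for constant demands is unchanged. This proves Theorem \ref{thm:new}.

\section{Proof of the Converse}\label{sec:conv}
Put $\kappa=a+b$. Thus either $\kappa=K-1$, or $\kappa=K$ and delivery is secure.

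\subsection{A chain of subspaces}
Let $U_1,U_2,\ldots$ be subspaces of a finite-dimensional space $V$. Put $\Phi_0^k=0$ for $k\geq0$ and $\Phi_r^0=V$ for $r\geq1$. For $r,k\geq1$, define
\begin{align}\label{eq:flag}
\Phi_r^k=\Phi_{r-1}^{k-1}+(\Phi_r^{k-1}\cap U_k).
\end{align}
Let $\eta(r,k)=\sum_{i=1}^r\dim\Phi_i^k$. For coordinate subspaces, $\Phi_r^k$ is spanned by the coordinates that are missing from fewer than $r$ of $U_1,\ldots,U_k$.

By induction on $k$, we have $\Phi_{r-1}^k\subseteq\Phi_r^k$, and $\Phi_r^k=V$ for $r>k$. Also, shrinking $V$ and the $U_j$ can only shrink each $\Phi_r^k$.

\begin{lem}\label{lem:flag}
For $r,k\geq1$,
\begin{align}\label{eq:step}
\eta(r,k)=\eta(r-1,k-1)+\dim(\Phi_r^{k-1}\cap U_k).
\end{align}
For $k\geq r$,
\begin{align}\label{eq:low}
\eta(r,k)\geq\sum_{j=1}^k\dim U_j-(k-r)\dim V,
\end{align}
with equality if $k=r$.
\end{lem}
\begin{IEEEproof}
Since $\Phi_{i-1}^{k-1}\subseteq\Phi_i^{k-1}$, definition \eqref{eq:flag} gives
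\begin{align*}
\dim\Phi_i^k={}&\dim\Phi_{i-1}^{k-1}+\dim(\Phi_i^{k-1}\cap U_k)\\
&-\dim(\Phi_{i-1}^{k-1}\cap U_k).
\end{align*}
Summing over $i\leq r$ proves \eqref{eq:step}. As $\Phi_r^{r-1}=V$, induction on $r$ gives equality in \eqref{eq:low} for $k=r$. Equation \eqref{eq:step} can also be written as
\begin{align}\label{eq:drop}
\eta(r,k-1)-\eta(r,k)=\dim\big((\Phi_r^{k-1}+U_k)/U_k\big).
\end{align}
The right side is at most $\dim V-\dim U_k$, which gives \eqref{eq:low} for $k>r$.
\end{IEEEproof}

\subsection{Two files}
\begin{lem}\label{lem:stair}
Let $A_1,\ldots,A_\kappa,C_1,\ldots,C_\kappa$ be random variables, and let $m\in[\kappa]$. If they are linear functions of one uniform vector over a finite field, or if $m=1$, then
\begin{align}
\sum_{1\leq i\leq s\leq\kappa}I(A_i;C_s)\leq{}&\sum_{i=1}^m(m+1-i)H(A_i)\nonumber\\
&+\sum_{s=m+1}^\kappa(s-m)H(C_s)\nonumber\\
&+\sum_{s=1}^{\kappa-1}\min\{m,s\}I(A_{s+1};C_s).\label{eq:stair}
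\end{align}
All terms may be conditioned on a further variable, which in the linear case must also be a linear function of that vector.
\end{lem}
\begin{IEEEproof}
\emph{Linear case.} Identify each variable with the space of linear forms that it determines. Entropy becomes dimension, mutual information becomes the dimension of an intersection, and conditioning becomes passage to a quotient.

Put $A_{\kappa+1}=0$ and $\tau_s=\dim(A_{s+1}\cap C_s)$, so that $\tau_\kappa=0$. Build $\Phi_r^k$ and $\eta$ from $A_1,\ldots,A_{\kappa+1}$ in the ambient space. Let $\Psi_r^s$ be the space with indices $(r,s)$ built in the same way inside $C_s$, from $A_1\cap C_s,\ldots,A_s\cap C_s$. Then $\Psi_r^s\subseteq\Phi_r^s\cap C_s$, so \eqref{eq:drop} gives
\[
\eta(r,s)-\eta(r,s+1)\geq\dim\Psi_r^s-\tau_s.
\]
Summing over $s=r,\ldots,\kappa$, we obtain
\[
\sum_{i=1}^r\dim A_i=\eta(r,r)\geq\sum_{s=r}^\kappa(\dim\Psi_r^s-\tau_s).
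\]
Now sum over $r\in[m]$. The left side becomes the first sum on the right of \eqref{eq:stair}, and $\tau_s$ is counted $\min\{m,s\}$ times. For each $s$, inequality \eqref{eq:low} inside $C_s$ gives
\[
\sum_{r=1}^{\min\{m,s\}}\dim\Psi_r^s\geq\sum_{i=1}^s\dim(A_i\cap C_s)-(s-m)^+\dim C_s,
\]
where $x^+=\max\{x,0\}$. This proves \eqref{eq:stair}.

\emph{Case $m=1$.} Write $C_{>s}=(C_{s+1},\ldots,C_\kappa)$. The chain rule gives
\begin{align*}
H(A_1)&\geq\sum_sI(A_1;C_s\mid C_{>s})\\
&\geq\sum_s\big(I(A_1;C_s)-I(C_s;C_{>s})\big).
\end{align*}
For $s<\kappa$, we have
\[
I(C_s;C_{>s})\leq I(C_s;A_{s+1})+\sum_{j>s}H(C_j\mid A_{s+1}).
\]
Substituting $H(C_j\mid A_{s+1})=H(C_j)-I(A_{s+1};C_j)$ proves \eqref{eq:stair}. Each step remains valid under conditioning.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:conv}(i) and (ii)]
For $\ell\in[\kappa]$, let $X_\ell$ be the broadcast when users $1,\ldots,\ell$ ask for $W^1$ and the others for $W^2$. It is independent of $W^1$, by \eqref{eq:sec} if $\ell<K$ and by secure delivery if $\ell=K$. Each $Z_j$ is also independent of $W^1$. Therefore
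\begin{align}
I(X_\ell;Z_j\mid W^1)&=I(X_\ell;Z_j)+I(W^1;X_\ell,Z_j)\nonumber\\
&=I(X_\ell;Z_j)+B\cdot\mathbf{1}\{j\leq\ell\}.\label{eq:cond}
\end{align}
Let $\mu_r\geq0$ be the average of $I(X_\bd;Z_j)$ over the pairs $(\bd,j)$ in which exactly $r$ users, including $j$, ask for $W^{d_j}$. Relabeling the users and the two files acts transitively on these pairs.

Apply Lemma \ref{lem:stair}, conditioned on $W^1$, with $m=b$, $A_i=X_{\kappa+1-i}$ and $C_s=Z_{\kappa+1-s}$. The left side runs over the pairs $(X_\ell,Z_j)$ with $j\leq\ell$. In the pair $(A_{s+1},C_s)$, the user is one of the $K-\kappa+s$ users asking for $W^2$. Substitute \eqref{eq:cond}, bound the entropies by $RB$ and $MB$, and average over all relabelings. The result is
\begin{align*}
\binom{\kappa+1}{2}B+\sum_{r=1}^\kappa r\mu_r\leq{}&\binom{b+1}{2}RB+\binom{a+1}{2}MB\\
&+\sum_{s=1}^{\kappa-1}\min\{b,s\}\mu_{K-\kappa+s}.
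\end{align*}
Since $s\leq K-\kappa+s\leq\kappa$, the last sum is at most $\sum_rr\mu_r$. Hence
\begin{align}\label{eq:binom}
\binom{a+1}{2}M+\binom{b+1}{2}R\geq\binom{\kappa+1}{2},
\end{align}
which is \eqref{eq:conv} for $N=2$. This proves (i), and (ii) for $b=1$.

For $a=1$, use instead $m=1$, $A_i=Z_i$ and $C_s=X_s$. The left side is unchanged. After averaging, the right side is at most $MB+\binom{\kappa}{2}RB+\sum_{s=1}^{\kappa-1}\mu_{K-s}$. The indices $K-s$ are distinct and lie in $[\kappa]$, so \eqref{eq:binom} follows again.
\end{IEEEproof}

\subsection{Fixed decoders}
\begin{IEEEproof}[Proof of Theorem \ref{thm:conv}(iii)]
Measure entropy in field symbols. The file $W^{d_k}$ is independent of $Z_k$, and it is determined by $Z_k$ and the $L$ symbols $D_kX_\bd$. So $D_k$ has rank $L$, and
\begin{align}\label{eq:tight}
H(D_kX_\bd\mid Z_k,W^{d_k})=0.
\end{align}
Let $V$ be the $RL$-dimensional space of linear forms on the broadcast, and let $U_k$ be the row space of $D_k$. Build $\Phi_r^k$ and $\eta$ from $U_1,\ldots,U_\kappa$. For $\Phi\subseteq V$, write $\Phi(X)$ for the values at $X$ of the forms in $\Phi$.

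Let $X_0$ be the broadcast when users $1,\ldots,\kappa$ ask for $W^1$ and the remaining user, if there is one, asks for $W^2$. Put $\Gamma=(X_0,W^1)$. As before, $X_0$ is independent of $W^1$. For $k\leq\kappa$, conditions \eqref{eq:corr} and \eqref{eq:sec} give
\begin{align}
H(Z_k\mid\Gamma)=H(Z_k\mid X_0)-L&\leq(M-1)L,\label{eq:res}\\
H(W^2,\ldots,W^N\mid Z_k,\Gamma)&=(N-1)L.\label{eq:hid}
\end{align}

For $n\geq2$, let $X_{j,n}$ be the broadcast when user $j$ asks for $W^n$ and all others for $W^1$. Fix $r\in[a]$, and define
\begin{align*}
Y_i^k&=\big(\Phi_i^k(X_{j,n}):\max\{k,r\}<j\leq\kappa,\ n\geq2\big),\\
\psi(k)&=\sum_{i=1}^rH(Y_i^k\mid\Gamma).
\end{align*}
For $k\in[\kappa]$, let $G_i$ collect $(\Phi_i^{k-1}\cap U_k)(X_{j,n})$ over the same $j,n$ as in $Y_i^k$. User $k$ asks for $W^1$ in all these broadcasts, so $G_i$ is a function of $(Z_k,\Gamma)$ by \eqref{eq:tight}. Moreover, $Y_i^{k-1}$ determines $(Y_{i-1}^{k-1},G_i)$, and this pair determines $Y_i^k$ by \eqref{eq:flag}. Thus
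\begin{align*}
H(Y_i^{k-1}\mid\Gamma)-H(Y_i^k\mid\Gamma)&\geq H(Y_i^{k-1}\mid Y_{i-1}^{k-1},G_i,\Gamma)\\
&\geq H(Y_i^{k-1}\mid Y_{i-1}^{k-1},Z_k,\Gamma).
\end{align*}
Summing over $i\in[r]$ gives
\begin{align}\label{eq:psi}
\psi(k-1)-\psi(k)\geq H(Y_r^{k-1}\mid Z_k,\Gamma).
\end{align}

For $k\leq r$, we have $\Phi_r^{k-1}=V$ and so $Y_r^{k-1}=Y_r^0$. By \eqref{eq:res}, the right side of \eqref{eq:psi} is then at least $H(Y_r^0\mid\Gamma)-(M-1)L$. Since $\psi(0)=rH(Y_r^0\mid\Gamma)$, it follows that $\psi(r)\leq r(M-1)L$.

For $k>r$, consider the $(N-1)L$ symbols $D_kX_{k,n}$, $n\geq2$. With $Z_k$ they determine $W^2,\ldots,W^N$. By \eqref{eq:hid}, they are therefore independent and uniform given $(Z_k,\Gamma)$. The variable $Y_r^{k-1}$ contains $(\Phi_r^{k-1}\cap U_k)(X_{k,n})$ for every $n\geq2$. So the right side of \eqref{eq:psi} is at least $(N-1)\dim(\Phi_r^{k-1}\cap U_k)$.

Sum \eqref{eq:psi} over $k=r+1,\ldots,r+b$ and use \eqref{eq:step}. This gives
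\[
\frac{r(M-1)L}{N-1}\geq\sum_{s=1}^b\big(\eta(r,r+s)-\eta(r-1,r-1+s)\big).
\]
The sum over $r\in[a]$ telescopes. By \eqref{eq:low},
\begin{align*}
\binom{a+1}{2}\frac{(M-1)L}{N-1}&\geq\sum_{s=1}^b\eta(a,a+s)\\
&\geq\sum_{s=1}^b\big((a+s)L-sRL\big)\\
&=abL-\binom{b+1}{2}(R-1)L.
\end{align*}
This is \eqref{eq:conv}.
\end{IEEEproof}

\section{Performance Comparison}\label{sec:comp}
Theorem \ref{thm:pda} keeps the rate and subpacketization of \cite{MR} for every PDA. For example, the $(p(m+1),p^m,p^{m-1},p^{m+1}-p^m)$ PDA of \cite{YCTC} now achieves rate $p$ with memory $1+\frac{N-1}{p-1}$ in place of $1+\frac{N}{p-1}$.

The family \eqref{eq:new} contains three points that were found by separate constructions. These are $((N-1)(K-1),1)$ at $b=K-1$ and $(1,K-1)$ at $N=2$, $b=1$, both from \cite{FLK1}, and $(\frac32,2)$ at $N=K=3$, $b=1$, from \cite{FLK3}.

Now let $2\leq b\leq K-2$ and $a=K-b$. By Theorem \ref{thm:conv}(iii), every pair given by Theorem \ref{thm:pda} satisfies \eqref{eq:conv} with these $a$ and $b$. So do $((N-1)(K-1),1)$ and $(1,K-1)$, by substitution. These pairs dominate all the others given in \cite{RPKP,MR,FLK1,FLK2}, and memory sharing preserves the inequality. At the point \eqref{eq:new}, however, the left side of \eqref{eq:conv} equals
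\[
2ab+(a-1)-\frac{a+1}{N-1}.
\]
For $N=2$, the new rate is therefore lower than the earlier rate at the same memory by $\frac{2}{b(b+1)}$. For $N=3$ and $b=K-2$, it is lower by $\frac{1}{2(K-1)(K-2)}$. No choice of PDA in \eqref{eq:mr} or Theorem \ref{thm:pda} reaches these points. For $N=2$, the subpacketization level $\binom{K-2}{b-1}$ is also smaller than the levels $\binom{K-1}{b-1}$ and $\binom{K-1}{b}$ of the two neighboring points in \eqref{eq:flk}. Table \ref{tab} lists some cases.

\begin{table}[t]
\caption{Rates at equal memory. The column for \cite{MR} uses MN PDAs, and both columns of earlier rates allow memory sharing.}
\label{tab}
\centering
\renewcommand{\arraystretch}{1.2}
\setlength{\tabcolsep}{4pt}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$(N,K)$ & $M$ & \cite{MR} & \cite{FLK1,FLK2} & Theorem \ref{thm:new} & Optimal among\\
\hline
$(2,4)$ & $3/2$ & $5/2$ & $11/6$ & $3/2$ & all schemes\\
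$(2,5)$ & $4/3$ & $10/3$ & $7/3$ & $2$ & all schemes\\
$(2,5)$ & $2$ & $2$ & $3/2$ & $4/3$ & all schemes\\
$(2,6)$ & $5/3$ & $23/9$ & $11/6$ & $5/3$ & linear schemes\\
$(3,4)$ & $5/2$ & $11/6$ & $19/12$ & $3/2$ & not determined\\
\hline
\end{tabular}
\end{table}

The new scheme hides the files from an eavesdropper under every nonconstant demand, but it sends the file openly when all demands agree. Corollary \ref{cor:mn} shows that, for two files, no linear scheme attains the points \eqref{eq:pts} with secure delivery for all demands.

\section{Conclusion}\label{sec:end}
We lowered the memory of the secretive scheme obtained from a PDA, and gave a new scheme that improves the known tradeoff for two and three files when $K\geq4$. For two files, the resulting tradeoff is exact among linear schemes for every $K$, and among all schemes for $K=4$. We have not determined whether nonlinear schemes can improve the inner segments for $K\geq5$, or whether \eqref{eq:conv} holds for all linear schemes when $N\geq3$.

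\end{document}
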